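# Sharp bounds on the non-monotonicity of look-ahead estimators for Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The look-ahead estimator of depth $k$ estimates the invariant distribution of a known Markov kernel by applying $k$ steps of that kernel to the empirical measure of a trajectory. Let $V_k$ be its asymptotic mean squared error. Azaïs, Henry and Péchoux proved that $V_k$ is non-increasing for reversible kernels, and gave a non-reversible kernel with $V_2>V_1$. We quantify how much monotonicity survives without reversibility. For every irreducible, aperiodic and uniformly ergodic kernel on a countable space, the increases of $V_k$ up to depth $K\ge3$ add up to at most $C(1+V_0)(\log K)^{3/2}$, with $C$ universal. We construct finite chains with $V_0\ge1$ that attain this order, so the exponent $3/2$ is exact. The same holds over all depths, with the mixing time in place of $K$. We also show that any finite sequence in $[0,1]$ can be approximated by the ratios $V_k/V_0$ along an arithmetic progression of depths. Among kernels with $V_0\ge1$, the largest number of times the error can nearly vanish and then nearly return to $V_0$ before depth $K$ is of order $\log K$.

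## 1 Introduction

### 1.1 Problem formulation

Let $P$ be a transition kernel on a countable set $\mathcal X$, with invariant distribution $\pi$. As in [1], all kernels are assumed irreducible, aperiodic, positive recurrent and uniformly ergodic. We write $P^k(x|y)$ for the probability of moving from $y$ to $x$ in $k$ steps. Given a stationary trajectory $(X_i)_{1\le i\le n}$, the look-ahead estimator of depth $k$ is

$$\widehat\pi_n^{\,k}(x)=\frac1n\sum_{i=1}^nP^k(x|X_i).$$

Depth $0$ gives the empirical measure. By [1, Lemma 2.5], the asymptotic mean squared error (MSE) is

$$V_k=\lim_{n\to\infty}n\,\mathbf E\|\widehat\pi_n^{\,k}-\pi\|_2^2=\sum_{x\in\mathcal X}\sigma_k^2(x)<\infty .$$

Here $\sigma_k^2(x)=\sigma^2(P^k(x|\cdot))$, where

$$\sigma^2(\varphi)=\mathbf{Var}_\pi(\varphi)+2\sum_{j\ge1}\mathbf{Cov}_\pi(\varphi,P^j\varphi).$$

The limit is the same for every initial distribution [1, Propositions 2.9 and 2.10], so our results also cover non-stationary trajectories.

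Each additional step of look-ahead costs computation, and one would like to know how much accuracy the additional steps can lose. We measure this by the *cumulative increase*

$$\mathrm{Inc}_K=\sum_{0\le k<K}(V_{k+1}-V_k)_+,\qquad K\in\mathbb N\cup\{\infty\},$$

which vanishes exactly when the error is non-increasing up to depth $K$.

### 1.2 Monotonicity in look-ahead estimation

Look-ahead estimation [7] belongs to the family of Rao–Blackwellisation methods surveyed in [13]. For dependent data, conditioning can increase the variance of the estimate of a single functional, as observed by Liu, Wong and Kong [8] and by Geyer [5]. McKeague and Wefelmeyer [10] proved that look-ahead reduces the asymptotic variance when the kernel is reversible.

The closest work is that of Azaïs, Henry and Péchoux [1, Theorem 2.6]. They prove that $V_1\le V_0$ for every kernel and that $\mathrm{Inc}_\infty=0$ for reversible kernels. They also give a three-state chain with $V_2>V_1$. That example excludes exact monotonicity, but it leaves open whether an approximate form holds. For instance, $\mathrm{Inc}_\infty$ might be bounded by a constant multiple of $V_0$, or an error that has become small might stay small. We know of no earlier result on either question.

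### 1.3 Contribution

Both approximate forms are false, and we find the exact order of their failure among kernels with $V_0\ge1$ (Corollary 3.4).

- The largest possible value of $\mathrm{Inc}_K/V_0$ is of order $(\log K)^{3/2}$.
- If the mixing time is at most $t$, the largest possible value of $\mathrm{Inc}_\infty/V_0$ is of order $(\log t)^{3/2}$.
- For fixed $\varepsilon\in(0,1/2)$, the largest number of passages from below $\varepsilon V_0$ to above $(1-\varepsilon)V_0$ before depth $K$ is of order $\log K$.

Part I gives the upper bounds, which hold for all kernels with the factor $1+V_0$. Part II gives the matching examples. One of them shows that the error profile can be prescribed at will along an arithmetic progression (Theorem 3.2), a statement in the spirit of [6].

For scale, independent data give $V_0=1-\|\pi\|_2^2$, while the transport networks of [1, Table 1] have $V_0$ between $9$ and $36$. The threshold $1$ can be replaced by any fixed number in $(0,1)$. We do not determine whether $1+V_0$ can be replaced by $V_0$ as $V_0\to0$. Constants are not optimised.

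The upper bounds use three known tools, whose short proofs we include. These are Lorden's inequality [9], in the proof of Carlsson and Nerman [2]; the martingale form of Fefferman's inequality [3, 4]; and the control of martingale increments by entropy, as in Neyman [12]. Our second construction reveals a random delay one binary digit at a time, like the halving martingale attributed to Weiss in [12].

# Part I. Arbitrary transition kernels: upper bounds

## 2 Oscillations of the asymptotic mean squared error

This section expresses the error through return times and bounds its oscillations.

### 2.1 Representation through return times

Fix $x\in\mathcal X$ and set

$$p=\pi(x),\qquad f_k=P^k(x|\cdot),\qquad h_k=\sum_{j\ge k}(f_j-p),\qquad z=h_0(x).$$

For $I\subset\mathbb Z$ and $v\in\mathbb Z$, define

$$u(I)=\sum_{j\in I,\ j\ge0}P^j(x|x),\qquad U(v)=u((-\infty,v)),\qquad H(v)=z+pv-U(v).$$

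Let $T=\min\{t\ge0:X_t=x\}$ and $\tau=\min\{t\ge1:X_t=x\}$. We use two kinds of martingale increment. For the stationary chain, $\Delta\varphi=\varphi(X_1)-P\varphi(X_0)$. For the chain started at $x$, with natural filtration $(\mathcal F_t)$,

$$\Delta_tY=\mathbf E_x[Y\mid\mathcal F_t]-\mathbf E_x[Y\mid\mathcal F_{t-1}].$$

**Lemma 2.1.** *For all integers $k,v\ge0$,*

$$\sigma_k^2(x)=\mathbf E(\Delta h_k)^2=p\sum_{t\ge1}\mathbf E_x\big(\Delta_tH(t+k-\tau)\big)^2,\tag{1}$$

$$\sigma_k^2(x)\le2pz=\sigma_0^2(x)+p(1-p),\tag{2}$$

$$pv\le U(v)\le pv+2z.\tag{3}$$

*Proof.* See Appendix A.1. ∎

At depth $0$, formula (1) reduces to $\sigma_0^2(x)=p^3\,\mathbf{Var}_x(\tau)$, which involves only the law of $\tau$. At positive depth, it also matters when information about $\tau$ becomes available. The examples of Part II exploit this freedom.

### 2.2 Universal bounds

Let $t_{\rm mix}$ be the least $t\ge1$ such that $\sup_y\sum_x|P^t(x|y)-\pi(x)|\le1/2$.

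**Theorem 2.2.** *There is a universal constant $C$ such that, for every kernel, every $K\ge3$ and all $0\le k_0<\dots<k_M\le K$,*

$$\sum_{k<K}|V_{k+1}-V_k|\le C(1+V_0)(\log K)^{3/2},\tag{4}$$

$$\sum_{i=1}^M\Big(\sqrt{V_{k_i}}-\sqrt{V_{k_{i-1}}}\Big)^2\le C(1+V_0)\log K,\tag{5}$$

$$\sum_{k\ge0}|V_{k+1}-V_k|\le C(1+V_0)\big(\log(2+t_{\rm mix})\big)^{3/2}.\tag{6}$$

*Proof.* See Appendix A.2. ∎

# Part II. Extremal transition kernels: lower bounds

## 3 Look-ahead estimation on excursion chains

This section shows that each of the three bounds of Theorem 2.2 has the correct order.

### 3.1 Excursion chains

Take a filtration $(\mathcal G_t)$ on a finite probability space $\Omega$, with $\mathcal G_0$ trivial and null points discarded. Let $\tau\ge1$ be a finite stopping time with $\mathbf P(\tau>1)=1/s$, where $s\ge2$.

The associated *excursion chain* has a root $x=(0,\Omega)$. Its other states are the pairs $(t,A)$, where $t\ge1$ and $A$ is an atom of $\mathcal G_t$ contained in $\{\tau>t\}$. From $(t-1,A)$ it moves to $(t,A')$ with probability $\mathbf P(A'\mid A)$, and to $x$ with probability $\mathbf P(\tau=t\mid A)$.

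This finite chain is irreducible and aperiodic. Its return time to $x$ is $\tau$, so $p=1/\mathbf E\tau$, and (1) can be computed in the filtration $(\mathcal G_t)$. A trajectory alternates between *sojourns* at $x$, which are geometric with mean $s$, and *excursions*, whose lengths have the law of $\tau$ given $\tau>1$.

**Lemma 3.1.** *If $p^2\mathbf E\tau^2\le6s$, then $0\le V_k-\sigma_k^2(x)\le8$ for every $k$. If $\tau\le K$ and $s\le K$, then $t_{\rm mix}\le CK^3$ with $C$ universal.*

*Proof.* See Appendix B.1. ∎

### 3.2 Prescribing the error profile

**Theorem 3.2.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. For every $M\ge1$ and all $\alpha_1,\dots,\alpha_M\in[0,1]$, there exist a finite kernel with $V_0\ge1$ and a positive integer $L\le C_\varepsilon^M$ such that*

$$\left|\frac{V_{jL}}{V_0}-\alpha_j\right|\le\varepsilon,\qquad1\le j\le M.$$

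*Proof.* See Appendix B.2. ∎

For example, depth $L$ may remove 99% of the error of the empirical measure, while depth $2L$ removes at most 1% of it.

### 3.3 Maximal cumulative increase

By (5), large swings such as these contribute only $O(V_0\log K)$ to $\mathrm{Inc}_K$. The worst case comes from a great many small ones.

**Theorem 3.3.** *There are universal constants $c,C>0$ with the following property. For every sufficiently large odd integer $b$, with $K=4^{51b}$, there is a finite kernel $P$ such that*

$$V_0\ge1,\qquad t_{\rm mix}\le CK^3,\qquad\mathrm{Inc}_K\ge c\,b^{3/2}\,V_0 .$$

*The lazy kernel $(I+P)/2$ also satisfies $V_0\ge1$ and $\mathrm{Inc}_{2K}\ge c\,b^{3/2}V_0$.*

*Proof.* See Appendix B.3. ∎

In this example the root is revisited almost periodically over about $R=4^b$ periods. On rare excursions, the chain plays a game with $b$ stages of $b$ random digits each. Every digit has two effects. It shifts the phase of later visits to the root, and, through a majority vote, it changes the probability of one exceptionally long excursion.

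The product of these effects creates a bump in $V_k/V_0$ in every period. Its height is of order $1/(R\sqrt b)$, because a digit decides the vote with probability of order $1/\sqrt b$. The schedule of the game keeps the bumps disjoint. Their number is of order $Rb^2$, which gives $b^{3/2}$ in total.

To summarise, call $[k,k']$ an *$\varepsilon$-revival* if $k<k'$, $V_k\le\varepsilon V_0$ and $V_{k'}\ge(1-\varepsilon)V_0$.

**Corollary 3.4.** *As $K$ and $t$ tend to infinity,*

$$\sup_{P:\,V_0\ge1}\frac{\mathrm{Inc}_K}{V_0}\asymp(\log K)^{3/2},\qquad\sup_{P:\,V_0\ge1,\ t_{\rm mix}\le t}\frac{\mathrm{Inc}_\infty}{V_0}\asymp(\log t)^{3/2}.$$

*For fixed $\varepsilon\in(0,1/2)$, the largest number of disjoint $\varepsilon$-revivals in $[0,K]$, over kernels with $V_0\ge1$, is of order $\log K$.*

*Proof.* The upper bounds follow from (4), (6) and (5), respectively. For the first two lower bounds, apply Theorem 3.3 with the largest odd $b$ compatible with the given depth or mixing time. For the third, apply Theorem 3.2 to the sequence $0,1,0,1,\dots$, with the largest $M$ such that $MC_\varepsilon^M\le K$. ∎

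## A Proofs of Section 2

### A.1 Proof of Lemma 2.1

The strong Markov property gives $f_j(y)=\mathbf E_y\,u(\{j-T\})$. Therefore

$$\sum_{k\le j<l}(f_j(y)-p)=\mathbf E_y\big[H(k-T)-H(l-T)\big].$$

For $v\ge0$ we have $H(v)=h_v(x)$, which tends to $0$ as $v\to\infty$. For $v\le0$ we have $H(v)=z+pv$. Since $\mathbf E_yT<\infty$, dominated convergence yields

$$h_k(y)=\mathbf E_yH(k-T).\tag{7}$$

In particular $h_0(y)=z-p\,\mathbf E_yT\le z$, so $h_k=P^kh_0\le z$. As $\pi(h_0)=0$, we also have $z=p\,\mathbf E_\pi T$.

Using $Ph_k=h_{k+1}=h_k-(f_k-p)$, we obtain

$$\sigma_k^2(x)=2\langle f_k,h_k\rangle_\pi-\|f_k-p\|_\pi^2=\|h_k\|_\pi^2-\|h_{k+1}\|_\pi^2=\mathbf E(\Delta h_k)^2.\tag{8}$$

The first equality proves (2).

Kac's cycle formula states that $\mathbf E_\pi\Psi(X_0,X_1)=p\,\mathbf E_x\sum_{t=1}^\tau\Psi(X_{t-1},X_t)$ for $\Psi\ge0$. Let $\varphi(y)=\mathbf E_yF(T)$, where $F:\mathbb Z\to\mathbb R$ grows at most linearly. Then $\Delta_tF(\tau-t)$ equals $\varphi(X_t)-P\varphi(X_{t-1})$ on $\{t\le\tau\}$, and vanishes elsewhere. Hence, for any such pairs $(\varphi_i,F_i)$ and any $\Psi\ge0$ with $\Psi(0)=0$,

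$$\mathbf E\,\Psi\big((\Delta\varphi_i)_i\big)=p\sum_{t\ge1}\mathbf E_x\Psi\big((\Delta_tF_i(\tau-t))_i\big).\tag{9}$$

With (7) and (8), this proves (1). Kac's formula also gives $\mathbf P_\pi(T=v)=pq_v$, where $q_v=\mathbf P_x(\tau>v)$. We record that

$$\sum_{v\ge0}q_v=1/p,\qquad\sum_{v\ge0}vq_v=z/p^2.\tag{10}$$

Finally, the strong Markov property shows that, for every finite interval $I\subset\mathbb N$,

$$\sum_{j\in I}f_j(y)\le U(|I|).\tag{11}$$

Thus $U$ is subadditive on $\mathbb N$, and on $\mathbb Z$ by monotonicity. Stationarity gives $\mathbf E_\pi U(v-T)=pv$ for $v\ge0$, so $U(v)\ge pv$. If $T'$ is an independent copy of $T$ under $\mathbf P_\pi$, then

$$U(v)\le\mathbf E\big[U(v+T-T')+U(T'-T)\big]=pv+2p\,\mathbf E_\pi T=pv+2z .$$

This proves (3). ∎

### A.2 Proof of Theorem 2.2

We begin with two martingale estimates.

**Lemma A.1.** *Let $(M_t)$ be a martingale with values in $[0,1]$, mean $a>0$ and increments $d_t$.*

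*(i) For all $\eta>0$ and $t\ge0$,*

$$\mathbf E\Big[\sum_{l>t}\frac{d_l^2}{M_l+M_{l-1}+\eta}\,\Big|\,\mathcal F_t\Big]\le2M_t\log(1+1/\eta).$$

*(ii) If $\xi_t\ge0$ is adapted and $\mathbf E[\sum_{l\ge t}\xi_l^2\mid\mathcal F_t]\le\beta^2$ for all $t\ge1$, then*

$$\mathbf E\sum_{t\ge1}|d_t|\,\xi_t\le4\beta\,a\log(e/a).$$

*Proof.* (i) Put $\Phi(y)=(y+\eta)\log(y+\eta)$. Taylor's formula gives

$$\Phi(M_l)-\Phi(M_{l-1})-\Phi'(M_{l-1})d_l\ge\frac{d_l^2}{2(M_l+M_{l-1}+\eta)}.$$

Sum over $l>t$ and take conditional expectations. By convexity, the left side is then at most

$$M_t\Phi(1)+(1-M_t)\Phi(0)-\Phi(M_t)\le M_t\big(\Phi'(1)-\Phi'(0)\big)=M_t\log(1+1/\eta).$$

(ii) Put $S_t=(\sum_{l\le t}d_l^2)^{1/2}$. We have $\sum_td_t^2/S_t\le2S_\infty$, and

$$\mathbf E\sum_tS_t\xi_t^2=\mathbf E\sum_t(S_t-S_{t-1})\sum_{l\ge t}\xi_l^2\le\beta^2\,\mathbf ES_\infty .$$

By Cauchy–Schwarz, $\mathbf E\sum_t|d_t|\xi_t\le\sqrt2\,\beta\,\mathbf ES_\infty$.

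Doob's inequality gives $\mathbf E\sup_tM_t\le\int_0^1\min(1,a/y)\,dy=a\log(e/a)$. Cauchy–Schwarz and (i) with $\eta=a$ now give

$$(\mathbf ES_\infty)^2\le\mathbf E\big[2\sup_tM_t+a\big]\cdot2a\log(1+1/a)\le6a^2\log^2(e/a).$$

The claim follows. ∎

Fix $x$, put $\zeta=1+z$, and write $\lesssim$ for an inequality up to a universal constant. We shall prove

$$\sum_{k<K}|\sigma_{k+1}^2(x)-\sigma_k^2(x)|\lesssim p\zeta(\log K)^{3/2},\tag{12}$$

$$\sum_i\mathbf E(\Delta h_{k_i}-\Delta h_{k_{i-1}})^2\lesssim p\zeta\log K.\tag{13}$$

By (2), $\sum_xp\zeta\le\frac32(1+V_0)$. Summing (12) over $x$ therefore gives (4). Summing (13) and using Minkowski's inequality gives (5).

#### A.2.1 Short ranges of depths

Consider the martingale $M_t=f_{K-t}(X_t)$, $0\le t\le K$, for the stationary chain. Lemma A.1(i) gives

$$\sum_{k<K}\mathbf E\frac{(\Delta f_k)^2}{f_k(X_1)+f_{k+1}(X_0)+1/K}\le2p\log(1+K).$$

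For an interval $I\subset[0,K)$, set $S_I=\sum_{k\in I}|\Delta f_k|$. If $|I|\le2\zeta/p$, the denominators above sum over $I$ to at most $8\zeta$, by (3) and (11). For any family of disjoint intervals of this kind, Cauchy–Schwarz gives

$$\sum_I\mathbf ES_I^2\lesssim p\zeta\log K.\tag{14}$$

Suppose that $K\le\zeta/p$, and put $S=S_{[0,K)}$. Since $\Delta h_k-\Delta h_{k+1}=\Delta f_k$, the left sides of (12) and (13) are at most $2\,\mathbf E[S(|\Delta h_0|+S)]$ and $\mathbf ES^2$, respectively. Both estimates follow from (2) and (14).

From now on, assume $K>\zeta/p$.

#### A.2.2 Splitting off a bounded part

Define

$$G_l(y)=\mathbf P_y(T>l),\qquad r_k=\sum_{l\ge k}G_l,\qquad g_k=h_k+pr_k+z .$$

Thus $r_k(y)=\mathbf E_y(T-k)_+$ and $\Delta h_k=\Delta g_k-p\,\Delta r_k$. By (7), $g_k(y)=z+\mathbf E_yH((k-T)_+)$, so (3) gives $0\le g_k\le2z$.

We have $Pr_k=r_{k+1}$ outside $x$, and $r_{k+1}(x)=0$. Hence $Pg_k\ge g_{k+1}$, and

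$$\mathbf E[(\Delta g_k)^2\mid X_0]\le P(g_k^2)(X_0)-g_{k+1}(X_0)^2.\tag{15}$$

In particular,

$$\sum_k\mathbf E(\Delta g_k)^2\le4z^2.\tag{16}$$

Set $\xi_t=|g_{K-t}(X_t)-Pg_{K-t}(X_{t-1})|\le2z$ for $1\le t\le K$. Telescoping (15) along the trajectory shows that $(\xi_t)$ satisfies the hypothesis of Lemma A.1(ii) with $\beta^2=8z^2$. Applying that lemma to $M_t=f_{K-t}(X_t)$, and using $1/p<K$, we obtain

$$\sum_{k<K}\mathbf E|\Delta f_k\,\Delta g_k|\lesssim zp\log(e/p)\lesssim p\zeta\log K.\tag{17}$$

#### A.2.3 Proof of (12)

We have $\sigma_k^2(x)-\sigma_{k+1}^2(x)=\mathbf E[2\Delta f_k\,\Delta h_k-(\Delta f_k)^2]$. Moreover,

$$\sum_k\mathbf E(\Delta f_k)^2=\sum_k\big(\|f_k\|_\pi^2-\|f_{k+1}\|_\pi^2\big)\le p.\tag{18}$$

In view of (17), it remains to bound $\Xi=p\sum_{k<K}\mathbf E|\Delta f_k\,\Delta r_k|$.

Put $\mu_j(y)=\mathbf P_y(T=j)$ and $\Lambda=\sum_{j<K}|\Delta\mu_j|$. Since $f_k=\sum_{j\le k}P^{k-j}(x|x)\,\mu_j$,

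$$\sum_{k<K}|\Delta f_k\,\Delta r_k|\le\sum_{l\ge0}|\Delta G_l|\sum_{k<(l+1)\wedge K}|\Delta f_k|\le\Lambda\sum_{l\ge0}U\big((l+1)\wedge K\big)\,|\Delta G_l| .$$

Apply (9) and substitute $v=t+l\ge l+1$. With $\Lambda_t=\sum_{j<K}|\Delta_t\mathbf 1_{\{\tau=t+j\}}|$, this gives

$$\Xi\le p^2\sum_{v\ge1}U(v\wedge K)\ \mathbf E_x\sum_{t\ge1}\Lambda_t\,|\Delta_t\mathbf 1_{\{\tau>v\}}| .$$

Let $M_t^v=\mathbf P_x(\tau=v\mid\mathcal F_t)$. Then $\Lambda_t\le2$. Since $\Lambda_t$ has $K$ terms, Cauchy–Schwarz gives

$$\Lambda_t^2\le3\sum_v\frac{(M_t^v-M_{t-1}^v)^2}{M_t^v+M_{t-1}^v+1/K}.$$

Summing Lemma A.1(i) over $v$ yields $\mathbf E_x[\sum_{l\ge t}\Lambda_l^2\mid\mathcal F_t]\le4+6\log(1+K)$. We may therefore apply Lemma A.1(ii) to each martingale $\mathbf P_x(\tau>v\mid\mathcal F_t)$. With (3), this gives

$$\Xi\lesssim p^2\sqrt{\log K}\,\sum_{v\ge1}\big(p(v\wedge K)+2z\big)\,q_v\log(e/q_v).$$

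By concavity, $q\log(e/q)\le3q\log v+v^{-3}$. We also have $(v\wedge K)\log v\le v\log K$ and $\log v\le\log K+v/K$. By (10), the last sum is at most a constant times

$$\zeta+\frac zp\log K+\frac{z^2}{p^2K}\lesssim\frac\zeta p\log K .$$

Hence $\Xi\lesssim p\zeta(\log K)^{3/2}$, which proves (12).

#### A.2.4 Proof of (13)

Set $\Gamma=\sum_{l<K}|\Delta G_l|$. By (9) and the orthogonality of martingale increments,

$$\sum_l(l+1)\,\mathbf E(\Delta G_l)^2\le p\sum_vv\,\mathbf{Var}_x(\mathbf 1_{\{\tau>v\}})\le z/p .$$

Cauchy–Schwarz gives $p^2\mathbf E\Gamma^2\le pz(1+\log K)$. This bounds the contribution of $p\,\Delta r_k$ to (13).

To treat $\Delta g_k$, partition $\{0,\dots,K\}$ into intervals $I$ with $B\le|I|\le2B$, where $B=\lfloor\zeta/p\rfloor$. Let $\nu_I$ be the total variation of $k\mapsto\Delta g_k$ within $I$. Since $\Delta g_k-\Delta g_{k+1}=\Delta f_k+p\,\Delta G_k$, estimate (14) and the bound on $\Gamma$ give $\sum_I\mathbf E\nu_I^2\lesssim p\zeta\log K$.

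The pairs $(k_{i-1},k_i)$ lying inside $I$ contribute at most $\nu_I^2$, and at most two further pairs have an endpoint in $I$. Therefore

$$\sum_i(\Delta g_{k_i}-\Delta g_{k_{i-1}})^2\le\sum_I\Big(\nu_I^2+4\max_{k\in I}(\Delta g_k)^2\Big)\lesssim\sum_I\nu_I^2+\frac1B\sum_k(\Delta g_k)^2 .$$

Taking expectations and using (16) proves (13).

#### A.2.5 Proof of (6)

Write $t=t_{\rm mix}$ and $K=t(t+2)$. The usual submultiplicativity bound gives $\sum_x|P^j(x|y)-\pi(x)|\le2\cdot2^{-\lfloor j/t\rfloor}$. Restoring the dependence of $h_K$ on $x$, we get $\sum_x|h_K^x(y)|\le t2^{-t}\le1$ for every $y$. By (8),

$$\sum_{k\ge K}V_k\le\sum_x\|h_K^x\|_\pi^2\le1 .$$

The depths $k\ge K$ thus contribute at most $2$ to (6), and (4) bounds the rest. ∎

## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

A state $y\ne x$ is visited at most once before time $\tau$. The event $E_y$ that it is visited has probability $\pi(y)/p\le1/s$. The regenerative variance formula [11, Section 17.2] gives

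$$\sigma_0^2(y)=p\,\mathbf E\big(\mathbf 1_{E_y}-\pi(y)\tau\big)^2\le\pi(y)+p\,\pi(y)^2\,\mathbf E\tau^2\le7\pi(y).$$

By (2), $\sigma_k^2(y)\le8\pi(y)$. Summing over $y$ proves the first claim.

For the second, take two copies of the chain. Each reaches $x$ within $K$ steps. From then on, give them the same successive excursions. A geometric sojourn length $S$ can be written as $2\lceil S/2\rceil-\chi$, where $\chi$ is independent of $\lceil S/2\rceil$ and is Bernoulli with parameter in $[1/2,2/3]$. Give the two copies the same values of $\lceil S/2\rceil$ and independent values of $\chi$.

The lag between the starts of their $i$-th sojourns is then a symmetric random walk with steps in $\{-1,0,1\}$. It starts within $K$ of zero and moves with probability at least $4/9$. It therefore reaches zero in $O(K^2)$ steps with probability at least $7/8$, after which the copies can be run together. Each cycle has mean length at most $2K$. By Markov's inequality, the copies meet by time $O(K^3)$ with probability at least $3/4$. ∎

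### B.2 Proof of Theorem 3.2

#### B.2.1 Construction

For an integer $J\ge1$, put $\psi(\theta)=(1-\theta)\big(1-(1-\theta)^J\big)$. This continuous function vanishes at $1$, and its maximum on $[0,1]$ tends to $1$ as $J\to\infty$. Choose $J=J(\varepsilon)$ and $\theta_j\in[0,1]$ such that $|\psi(\theta_j)-\alpha_j|\le\varepsilon/2$.

Let $Q=Q_0M$, where $Q_0$ is a large integer, and set

$$s=(M+2)Q^3(J+1)^M,\qquad w_j=(J+1)^{j-1}Qs,$$

$$W=w_{M+1},\qquad L=QW,\qquad N=(M+2)L .$$

Note that $s^2/N=Q$.

At time $1$, reveal only whether $\tau>1$, an event of probability $1/s$. On that event, run stages $j=M,\dots,1$ in this order. Stage $j$ performs independent trials with success probability $\theta_j$. It stops at the first success or after $J$ trials. Let $Z_j$ be its number of failures. Its $l$-th trial, if performed, is revealed at time

$$N-jL+\sum_{i>j}w_iZ_i+lw_j .$$

Set $\tau=N+\sum_jw_jZ_j$.

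We have $\sum_{i<j}w_iZ_i\le w_j-w_1$. Hence the trial times are predictable, increasing and less than $N$, and $\tau\le N+W$. It follows that $N\le s/p\le N+W+s$. In particular, $ps\ge Q/2$ and $p^2\mathbf E\tau^2\le6s$.

#### B.2.2 Computation of the error

Fix $k=jL$. Only time $1$ and the trial times contribute to (1). At these times, $t+k-\tau$ is either non-positive or in $[w_1,N]$, as the following cases show.

- At time $1$, it is positive exactly when $\tau=1$, and then equals $k$.
- During a stage $j'\ne j$, it lies in $(j-j')L+[-W,W]$, so its sign is known in advance.
- At trial $l$ of stage $j$, it equals $(l-Z_j)w_j-\sum_{i<j}w_iZ_i$. This lies in $[w_1,w_j]$ if the trial succeeds, and is non-positive otherwise.

For $v\in[w_1,N]$ we have $U(v)=s\big(1-(1-1/s)^v\big)$, so $|U(v)-s|\le s/Q$. Also $|p(\tau-1)-s|\le3sW/N\le s/Q$ on $\{\tau>1\}$. Up to a deterministic term, we may therefore write

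$$H(t+k-\tau)=-s\big(\mathbf 1_{\{\tau>1\}}+\mathbf 1_{\{\tau<t+k\}}\big)+e+e_t .$$

Here $e$ does not depend on $t$ and satisfies $|e|\le(s/Q)\mathbf 1_{\{\tau>1\}}$, while $|e_t|\le s/Q$ at every contributing time.

Consider the seminorm $\|(Y_t)\|=\big(\sum_t\mathbf E(\Delta_tY_t)^2\big)^{1/2}$. The first term has non-zero increments only during stage $j$, and its squared seminorm is

$$s^2\cdot\frac1s\sum_{l=1}^J(1-\theta_j)^{l-1}\theta_j(1-\theta_j)=s\,\psi(\theta_j).$$

The other two terms have squared seminorms at most $s/Q^2$ and $(MJ+1)s/Q^2$. Hence

$$\left|\frac{\sigma_{jL}(x)}{\sqrt{ps}}-\sqrt{\psi(\theta_j)}\right|\le\frac{1+\sqrt{J+1}}{Q_0}.$$

In the same way, $\sigma_0^2(x)=p\,\mathbf{Var}(p\tau)$ gives $\big|\sigma_0(x)/\sqrt{ps}-\sqrt{1-1/s}\big|\le1/Q$. By Lemma 3.1, replacing $\sigma_k^2(x)/(ps)$ by $V_k/(ps)$ changes it by at most $16/Q$.

A choice of $Q_0$ depending only on $\varepsilon$ thus gives $V_0\ge1$ and the required approximation. Finally, $L=(M+2)Q^5(J+1)^{2M}\le C_\varepsilon^M$. ∎

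### B.3 Proof of Theorem 3.3

#### B.3.1 Construction

Throughout, $b$ is odd and sufficiently large. Set

$$R=4^b,\quad s=R^{40},\quad w=R^{46},\quad W=2^bw,\quad D=R^{49},\quad N=R^{50},\quad K=RN .$$

At time $1$, one of three outcomes is revealed.

- With probability $1-1/s$, we have $\tau=1$.
- With probability $(1-1/R)/s$, the excursion is *ordinary* and $\tau=N$.
- With probability $1/(sR)$, the following game is played.

The game uses independent fair bits $\omega_{j,i}$, for $1\le j\le b$ and $1\le i\le b+1$. For $0\le i\le b$, put

$$\phi_{j,i}=w\sum_{l\le i}2^{b-l}\omega_{j,l}\in[0,W).$$

Stages $j=1,\dots,b$ are played in order. If stage $j$ is reached, the bit $\omega_{j,i}$ is revealed at time

$$t_m=mD+\phi_{j,i-1},\qquad m=(j-1)(b+1)+i .$$

We call $m$ the *slot* of that bit. These times are predictable, increasing and less than $N$.

If $\omega_{j,b+1}=1$, the game stops at stage $j$ and $\tau=N+\phi_{j,b}$. If the game never stops, then $\tau=RN$ when each of the $b$ words $(\omega_{j,1},\dots,\omega_{j,b})$ has a majority of zeros, and $\tau=N$ otherwise.

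Thus $\mathbf P(\tau=RN\mid\tau>1)=R^{-2}$, and all other excursions have length in $[N,N+W]$. Consequently,

$$\frac s{2N}\le p\le\frac sN,\qquad\frac s4\le p^2\mathbf E\tau^2\le6s,\qquad ps\ge\frac{R^{30}}2 .$$

Since $\sigma_0^2(x)=p(p^2\mathbf E\tau^2-1)$, Lemma 3.1 gives $1\le V_0\le7ps$ and $t_{\rm mix}\le CK^3$.

#### B.3.2 Visits to the root

Put $\gamma=2s/R^4$ and $\mathcal O=\{v\in\mathbb Z:v<RN,\ v\bmod N\ge2RW\}$. We claim that

$$U(rN)\le rs\quad(r\ge0),\qquad u(\mathcal O)\le\gamma,\qquad u([rN,rN+w))\ge\frac s2\quad(0\le r<R/8).\tag{19}$$

Number the sojourns from $0$, and let $S_0,S_1,\dots$ be their lengths. Sojourn $r$ starts at time $rN$ or later, which proves the first bound.

Put $\Sigma=\sum_{r<R}S_r$. Then

$$\mathbf E\big[\Sigma\mathbf 1_{\{\Sigma>w\}}\big]\le\mathbf E\Sigma^2/w\le2R^2s^2/w=\gamma .$$

Every excursion length belongs to $N\mathbb Z+[0,W]$. On $\{\Sigma\le w\}$, therefore, no visit to $x$ occurs at a time in $\mathcal O$. This proves the second bound.

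For $r<R/8$, the first $r$ excursions are ordinary with probability at least $7/8$, independently of the sojourn lengths. If they are, and if $\Sigma\le w$, sojourn $r$ lies in $[rN,rN+w)$. The mass of that interval is thus at least $7s/8-\gamma\ge s/2$.

#### B.3.3 One bump for each digit and each period

Let $a_m(k)$ be the conditional expectation of $H(t_m+k-\tau)$ given the history before slot $m$ and the value $1$ of its bit, minus the same quantity for the value $0$. Set $a_m(k)=0$ if the slot is not reached. Formula (1) becomes

$$\frac{\sigma_k^2(x)}p=\mathbf E\big(\Delta_1H(1+k-\tau)\big)^2+\frac14\sum_m\mathbf E\,a_m(k)^2 .\tag{20}$$

Fix $0\le r<R/8$ and the slot $m$ of a bit $\omega_{j,i}$ with $i\le b$. Put $\lambda=2^{b-i}w$ and

$$k'=(r+1)N-mD+\lambda,\qquad k''=(r+1)N-mD+D/2 .$$

As $r$ and $m$ vary, these give $Rb^2/8$ disjoint intervals $[k',k'']\subset[0,K]$. We shall prove that

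$$V_{k'}-V_{k''}\ge\frac{ps}{40R\sqrt b}.\tag{21}$$

*The term of slot $m$.* Work on the event that the slot is reached. Let $\kappa\ge0$ be the decrease in the conditional probability of $\{\tau=RN\}$ when $\omega_{j,i}$ is changed from $0$ to $1$. Outside this event, set $\kappa=0$.

The game stops at stage $j$ with probability $1/2$, independently of the digits. In that case, changing the bit to $1$ adds $\lambda$ to $\tau$. Otherwise, the only effect of the change on the law of $\tau$ is to move the mass $\kappa$ from $RN$ to $N$. For $k\in\{k',k''\}$ and $v=k+mD-N$, it follows that

$$a_m(k)=\frac12\Big(\mathbf E\,u\big([v-\rho-\lambda,\,v-\rho)\big)-p\lambda\Big)+\kappa\Big(p(R-1)N-U(t_m+k-N)\Big).\tag{22}$$

The expectation is over $\rho=\phi_{j,b}-\phi_{j,i}\in[0,\lambda-w]$, and we have used $t_m+k\le RN$.

For $k=k'$, the interval in (22) contains $[rN,rN+w)$. For $k=k''$, it lies in $\mathcal O$. The coefficient of $\kappa$ is non-increasing in $k$. Since $t_m+k-N\le(r+1)N$, that coefficient is at least $(R-1)s/2-Rs/8\ge Rs/4$. Hence (19) gives

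$$a_m(k')-a_m(k'')\ge\frac s4-\frac\gamma2\ge\frac s5,\qquad a_m(k'')\ge\frac{\kappa Rs}4-\frac{p\lambda}2 .$$

As $p\lambda\le s/5$, we obtain $a_m(k')+a_m(k'')\ge\kappa Rs/2$. Therefore

$$a_m(k')^2-a_m(k'')^2\ge\kappa Rs^2/10 .$$

The bit $\omega_{j,i}$ decides the event $\{\tau=RN\}$ exactly when four independent events occur: the game is played, it never stops, the other $b-1$ words have a majority of zeros, and the other digits of word $j$ are evenly split. Thus

$$\mathbf E\kappa=\frac1{sR}\cdot2^{-b}\cdot2^{-(b-1)}\cdot\binom{b-1}{(b-1)/2}2^{-(b-1)}\ge\frac2{sR^2\sqrt{2b}} .$$

The term of slot $m$ in (20) consequently decreases by at least $s/(29R\sqrt b)$ between $k'$ and $k''$.

*The other terms.* Treat time $t_0=1$ as slot $0$. For $m'\ne m$ and $t=t_{m'}$,

$$H(t+k'-\tau)-H(t+k''-\tau)=p(k'-k'')+u\big([t+k'-\tau,\ t+k''-\tau)\big).$$

The interval on the right lies below $RN$ and is contained in

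$$N\mathbb Z+(m'-m)D+[-W,\ D/2+W].$$

Since $1\le|m'-m|\le b(b+1)$, it is contained in $\mathcal O$, and its mass lies in $[0,\gamma]$. The constant $p(k'-k'')$ does not affect martingale increments. Hence $a_{m'}(k)$ for $m'\ge1$, and also $\Delta_1H(1+k-\tau)$, change by at most $\gamma$ between $k'$ and $k''$.

By (19), the oscillation of $H$ on $[-RN,RN]$ is at most $3Rs$. As $\mathbf P(\tau>1)=1/s$, both $\mathbf E|a_{m'}(k)|$ and $\mathbf E|\Delta_1H(1+k-\tau)|$ are at most $6R$ at these two depths. All the other terms of (20) together therefore change by at most

$$12R\gamma\,(b^2+b)=O(b^2s/R^3).$$

This is negligible compared with $s/(R\sqrt b)$. By Lemma 3.1, the states other than $x$ alter $V_{k'}-V_{k''}$ by at most $8$, which is negligible compared with $ps/(R\sqrt b)$. This proves (21).

Summing (21) over the disjoint intervals gives $\sum_{k<K}(V_k-V_{k+1})_+\ge ps\,b^{3/2}/320$. Hence

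$$\mathrm{Inc}_K=\sum_{k<K}(V_k-V_{k+1})_++V_K-V_0\ge\Big(\frac{b^{3/2}}{2240}-1\Big)V_0 .$$

#### B.3.4 The lazy kernel

Mark the quantities attached to $\widetilde P=(I+P)/2$ with a tilde. Since $I-\widetilde P=(I-P)/2$, we have $\widetilde\sigma^2(\varphi)=2\sigma^2(\varphi)+\mathbf{Var}_\pi(\varphi)$. In particular, $2V_0\le\widetilde V_0\le2V_0+1$.

Next, $\widetilde P^{2k}=\mathbf E\,P^Y$, where $Y$ is binomial with parameters $2k$ and $1/2$, so that $\mathbf E|Y-k|\le\sqrt k$. For any state $y$, with $f_l=P^l(y|\cdot)$, the computation in (8) and the bound (18) give

$$\sigma^2(f_j-f_k)=\mathbf E(\Delta h_j-\Delta h_k)^2\le|j-k|\,\pi(y).$$

Since $\sigma$ is a seminorm, it follows that

$$\big|\widetilde\sigma_{2k}(y)-\sqrt2\,\sigma_k(y)\big|\le\big(1+\sqrt2\,k^{1/4}\big)\sqrt{\pi(y)} .$$

By (2), $V_k\le V_0+1\le8ps$. Minkowski's inequality therefore gives, for $k\le K$,

$$|\widetilde V_{2k}-2V_k|\lesssim K^{1/4}\sqrt{ps}+K^{1/2}\lesssim ps/R^2 .$$

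Thus (21) also holds for $\widetilde V_{2k'}-\widetilde V_{2k''}$. The same summation as above yields $\widetilde{\mathrm{Inc}}_{2K}\ge c\,b^{3/2}\widetilde V_0$. ∎
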